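# CERTIFIED ROBUSTNESS FOR DEEP EQUILIBRIUM MODELS VIA LINEAR RELAXATIONS: A THRESHOLD AT THE GOLDEN RATIO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ReLU deep equilibrium layer (DEQ) with weight matrix $W$ can be certified by interval bound propagation (IBP) whenever the spectral radius $\rho(|W|)$ is below 1. On explicit networks, linear relaxations such as CROWN and the triangle linear program (LP) can be much tighter than IBP, but DEQs have lacked a comparable theory for them. We study the equilibrium equation of the tightest such relaxation and show that it has a sharp phase transition at $\rho(|W|)=1/\varphi\approx0.618$, where $\varphi$ is the golden ratio. Below the threshold, the equation has a unique solution, which is Lipschitz in the perturbation radius and can be approximated in polynomial time. At any distance above it, there can be several solutions, the best certificate can jump discontinuously, and its value is NP-hard to approximate within an additive constant. The hardness also applies to plain CROWN at infinite depth and to the limit of iterated bound tightening, even though the network and its IBP equation are both contractions.

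## 1 INTRODUCTION

Deep equilibrium layers (Bai et al., 2019; Winston & Kolter, 2020) replace a stack of explicit layers by the solution of a fixed-point equation

$$z^\star=\sigma(Wz^\star+v(x)).\tag{1.1}$$

Most methods for certifying robustness work through a network one layer at a time, so they do not apply directly to (1.1). Wei & Kolter (2022) resolved this for IBP. They showed that interval bounds on $z^\star$ satisfy an equilibrium equation of their own, and that its solution exists and is unique for a class of layers called IBP-MonDEQs. They left open whether other certification methods can be adapted in the same way.

The main alternative to IBP is linear relaxation (Ehlers, 2017; Wong & Kolter, 2018; Zhang et al., 2018). Given bounds on the input of a ReLU, one replaces its graph by a convex set, at best a triangle. On an explicit network, the bounds for each layer are computed from the relaxation of earlier layers. The best possible result, called the convex relaxation barrier by Salman et al. (2019), takes two LPs per neuron. In a DEQ, the bounds and the relaxation depend on each other. The box $B$ of pre-activation bounds must therefore solve an equation

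$$B=\mathcal R(B),\tag{1.2}$$

where $\mathcal R(B)$ is the range of the pre-activations under the relaxation built from $B$.

Since this relaxation is at least as tight as IBP, one might expect (1.2) to be well-posed whenever IBP is. A ring of neurons, each inhibiting the next with weight $-w$, shows why this fails. Suppose every lower bound dips below zero by a small amount $\tau$. Each triangle then permits an error of nearly $\tau$, even at inputs where its neuron is active. The errors made $1,3,5,\dots$ steps upstream can lower a pre-activation by $(w+w^3+w^5+\cdots)\tau$. This exceeds $\tau$ exactly when $w>1/\varphi$, where $\varphi=(1+\sqrt5)/2$. IBP, in contrast, is stable for all $w<1$.

We prove that the ring is the worst case, and that the same constant separates tractable from intractable. Our contributions are the following. 1) We identify a matrix $\widetilde W$ whose spectral radius governs uniqueness for (1.2), and show that the resulting criterion is sharp. 2) For $\rho(|W|)<1/\varphi$, we show that the optimal linear relaxation is well-posed and computable in polynomial time. 3) Under any larger bound on $\rho(|W|)$, we show that approximating its value is NP-hard.

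## 2 BACKGROUND

**Setting.** Let $\sigma$ be the ReLU, $W\in\mathbb R^{h\times h}$, and $v$ an affine map. The input $x$ ranges over an $\ell_\infty$ ball $X$ of radius $\epsilon$. Certifying robustness amounts to bounding a linear function of $z^\star$ over $X$. Inequalities, maxima and absolute values are entrywise. We write $W^+=\max\{W,0\}$ and $W^-=\max\{-W,0\}$, and likewise for vectors. The largest row sum of $|W|$ is $\|W\|_\infty$.

**IBP-MonDEQs.** Wei & Kolter (2022, Theorem 3.3) require $\Lambda-\Lambda|W|$ to be positive definite for some positive diagonal $\Lambda$. By the theory of M-matrices (Plemmons, 1977), this is equivalent to $\rho(|W|)<1$, which we assume throughout. Their implementation has a margin $m$ that enforces $\rho(|W|)\le1-m$. Since $|W|$ is a contraction in a weighted maximum norm, we have the following.

**Fact 2.1.** *If $f$ applies a 1-Lipschitz function to each coordinate, then $z=f(Wz+v)$ has a unique solution. The solution is Lipschitz in $v$, and iteration converges to it from any start.*

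Given bounds $\underline v\le v(x)\le\overline v$, IBP updates the pre-activation bounds by

$$u\leftarrow W^+\sigma(u)-W^-\sigma(l)+\overline v,\qquad l\leftarrow W^+\sigma(l)-W^-\sigma(u)+\underline v.\tag{2.1}$$

This update is also a contraction. We call its fixed point $B_{\rm IBP}$.

**Linear relaxations.** Let $\sigma_{[l,u]}$ agree with $\sigma$ outside $(l,u)$ and interpolate linearly inside. This function is 1-Lipschitz, is at least $\sigma$, and increases with the interval. For a box $B=\prod_i[l_i,u_i]$, define $\sigma_B$ coordinatewise. Over $[l,u]$, the region between $\sigma$ and $\sigma_{[l,u]}$ is the convex hull of the ReLU graph.

Consider the unrolled network $a^{(k)}=Wz^{(k-1)}+v(x)$, $z^{(k)}=\sigma(a^{(k)})$, with $z^{(0)}=0$. A *linear relaxation* produces boxes $B_k\ni a^{(k)}$, and bounds on the output, which remain true when each ReLU constraint is weakened to

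$$\sigma(a^{(k)})\le z^{(k)}\le\sigma_{B_k}(a^{(k)}).\tag{2.2}$$

This covers the layerwise LP, zonotopes, CROWN and IBP (Salman et al., 2019). CROWN (Zhang et al., 2018) keeps the upper boundary in (2.2). It replaces the lower boundary by $z\ge a$ if $u\ge-l$, and by $z\ge0$ otherwise.

## 3 CERTIFYING ROBUSTNESS OF DEQS USING LINEAR RELAXATIONS

For a box $B$, define the compact set of relaxed equilibria

$$\mathcal P(B)=\{(x,z):\ x\in X,\ \ \sigma(a)\le z\le\sigma_B(a)\ \text{ for }a=Wz+v(x)\}.\tag{3.1}$$

Let $\mathcal R(B)$ be the smallest box containing $a$ for all points of $\mathcal P(B)$. The map $\mathcal R$ is monotone under inclusion. We do not impose $a\in B$ in (3.1), since a box that is too small could then justify itself. As a result, $\mathcal P(B)$ always contains the true equilibria.

Call $B$ *valid* if $\mathcal R(B)\subseteq B$. In that case $\mathcal P(B)$ is exactly the polytope of the triangle LP, and $\mathcal R(B)$ is computed by $2h$ LPs. We call (1.2) the *LP equilibrium equation*. For strictly triangular $W$, that is, for an explicit network, it reduces to the optimal layerwise relaxation of Salman et al. (2019).

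### 3.1 FIXED POINTS OF THE LP EQUILIBRIUM EQUATION

Solutions always exist and are at least as tight as IBP. The two extreme solutions have direct algorithmic meanings.

**Proposition 3.1.**

*(a) Equation (1.2) has a least solution $B_{\min}$ and a greatest solution $B_{\max}\subseteq B_{\rm IBP}$. Every valid box contains $B_{\min}$, and every box with $B\subseteq\mathcal R(B)$ lies in $B_{\max}$.*

*(b) The box $B_{\rm IBP}$ is valid, and iterated bound tightening $B\leftarrow\mathcal R(B)$ started there converges to $B_{\max}$.*

*(c) For any linear relaxation of the unrolled network, the upper bounds on $c^\top z^{(k)}$ have limit inferior at least $\max_{\mathcal P(B_{\min})}c^\top z$.*

The proof is in Section A. By (c), $B_{\min}$ is a convex relaxation barrier at infinite depth. By (b), a verifier that tightens its bounds reaches $B_{\max}$. Whether the two agree is governed by

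$$\widetilde W\triangleq\begin{bmatrix}W^+&|W|\\W^-&|W|\end{bmatrix}.\tag{3.2}$$

A *lift* of $W$ replaces each entry $W_{ij}$ by a block $W_{ij}\Pi_{ij}$, where the $\Pi_{ij}$ are permutation matrices of a common size. It is a wider layer in which each neuron sees the same weights as before. Lifting preserves $\rho(|W|)$ and $\rho(\widetilde W)$, because it preserves the row sums of all their powers.

**Theorem 3.2.**

*(a) If $\rho(\widetilde W)<1$, then for $W$ and all its lifts, and for every $v$ and $X$, equation (1.2) has a unique solution. The solution is Lipschitz in $v$ and in $\epsilon$.*

*(b) If $\rho(\widetilde W)>1$, then for some lift of $W$, some $v$ and some $X$, equation (1.2) has at least two solutions, and $B_{\min}$ is discontinuous in $\epsilon$.*

In (b), $B_{\min}$ is exact at a radius $\epsilon_0$, and loose by a fixed amount at radii just above $\epsilon_0$. By Proposition 3.1(c), every linear relaxation inherits this gap at infinite depth.

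**Corollary 3.3.** *If $\rho(|W|)<1/\varphi$, then (1.2) has a unique solution. For every $r\in(1/\varphi,1)$, uniqueness fails for some layer with $\rho(|W|)=r$.*

*Proof.* For $\xi=(p,q)\in\mathbb R^{2h}$, let $\langle\xi\rangle\in\mathbb R^h$ have entries $\|(p_i,q_i)\|_2$. The $i$-th pair of $\widetilde W\xi$ is the sum over $j$ of $|W_{ij}|\,(p_j+q_j,\ q_j)$, with the two entries swapped when $W_{ij}<0$. The matrix $\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ has operator norm $\varphi$. Hence

$$\langle\widetilde W\xi\rangle\le\varphi\,|W|\,\langle\xi\rangle,\tag{3.3}$$

and so $\rho(\widetilde W)\le\varphi\,\rho(|W|)$. For the $1\times1$ matrix $W=-r$, we have $\widetilde W=r\left[\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right]$ and $\rho(\widetilde W)=\varphi r$. Now apply Theorem 3.2. $\square$

Thus any IBP-MonDEQ with margin $m>1-1/\varphi\approx0.382$ has a well-posed LP certificate. The larger models of Wei & Kolter (2022) use $m=0.5$ and meet this condition. Their smaller models use $m=0.1$, which does not guarantee it.

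**Parameterization.** By Perron–Frobenius theory, $\rho(\widetilde W)<1$ if and only if $\widetilde W\omega<\omega$ for some positive $\omega=(p,q)$. The matrices in Theorem 3.2(a) are therefore exactly those of the form $W=D^{-1}M$, where $M$ is unconstrained, $p,q>0$, and $D$ is diagonal with

$$D_{ii}>\max\left\{\frac{(M^+p+|M|q)_i}{p_i},\ \frac{(M^-p+|M|q)_i}{q_i}\right\}.$$

This class contains all explicit networks, for which $\widetilde W$ is nilpotent.

### 3.2 PROOF OF THEOREM 3.2(a)

Under IBP, the upper bound on a ReLU depends only on the upper bound on its input. The chord depends on both bounds. The next lemma measures the cost of this.

**Lemma 3.4.** *Let $p,q\ge0$, $[l',u']\subseteq[l-q,u+p]$ and $a'\le a+p$. Then $\sigma_{[l',u']}(a')\le\sigma_{[l,u]}(a)+p+q$.*

*Proof.* If $a'\notin[l',u']$, the left side is $\sigma(a')\le\sigma(a)+p$. Otherwise, let $\ell$ be the line through the chord of $\sigma$ over $[l,u]$, or a supporting line at $l$ if $l=u$. Its slope $\lambda$ lies in $[0,1]$, and $\ell\le\sigma_{[l,u]}$ everywhere.

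We have $\sigma\le\ell$ on $[l,u]$, $\sigma\le\ell+\lambda q$ on $[l-q,l]$, and $\sigma\le\ell+(1-\lambda)p$ on $[u,u+p]$. So the line $\ell+\lambda q+(1-\lambda)p$ lies above the chord over $[l',u']$. Finally, $\ell(a')\le\ell(a)+\lambda p$. $\square$

*Proof of Theorem 3.2(a).* For boxes $B,B'$, let $\Delta(B',B)=((u'-u)^+,(l-l')^+)\in\mathbb R^{2h}$. To obtain continuity as well, we let $B'$ be used with an input map $v'$ satisfying $\|v'-v\|_\infty\le\nu$ on $X$.

Take $(x,z')\in\mathcal P(B')$, with pre-activation $a'$. By Fact 2.1, there is a $z$ such that, for $a=Wz+v(x)$, each $z_i$ is the point of $[\sigma(a_i),\sigma_{[l_i,u_i]}(a_i)]$ nearest to $z_i'$. Then $(x,z)\in\mathcal P(B)$. Put

$$\xi=((a'-a)^+,(a-a')^+),\qquad(p,q)=\max\{\xi,\Delta(B',B)\}.$$

If $z'_i>z_i$, then $z_i=\sigma_{[l_i,u_i]}(a_i)$, and Lemma 3.4 gives $z_i'-z_i\le p_i+q_i$. If $z_i'<z_i$, then $z_i=\sigma(a_i)\le\sigma(a_i')+q_i\le z_i'+q_i$. Thus

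$$-q\le z'-z\le p+q.\tag{3.4}$$

Multiplying by $W$ gives $a'-a\le W^+(p+q)+W^-q+\nu\mathbf 1$ and $a-a'\le W^+q+W^-(p+q)+\nu\mathbf 1$. That is,

$$\xi\le\widetilde W\max\{\xi,\Delta(B',B)\}+\nu\mathbf 1.\tag{3.5}$$

Fix $\kappa\in(\rho(\widetilde W),1)$ and let $\omega=\sum_{k\ge0}\kappa^{-k}\widetilde W^k\mathbf 1$, so that $\omega\ge\mathbf 1$ and $\widetilde W\omega\le\kappa\omega$. In the norm $\|\xi\|_\omega=\max_i|\xi_i|/\omega_i$, (3.5) implies

$$\|\xi\|_\omega\le\max\left\{\kappa\|\Delta(B',B)\|_\omega+\nu,\ \frac{\nu}{1-\kappa}\right\}.\tag{3.6}$$

Since $(x,z')$ was arbitrary, the right side also bounds $\|\Delta(\mathcal R(B'),\mathcal R(B))\|_\omega$.

Taking $\nu=0$ and using symmetry, $\mathcal R$ is a $\kappa$-contraction on the endpoints of boxes. It therefore has a unique fixed point. If $B$ and $B'$ are the fixed points for $v$ and $v'$, we obtain $\|\Delta(B',B)\|_\omega\le\nu/(1-\kappa)$. A change of $\epsilon$ is a change of $v$ after rescaling the input. $\square$

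### 3.3 PROOF OF THEOREM 3.2(b)

**Negative walks.** Let $(T_k)_{ij}$ be the total absolute weight of the walks of length $k$ from neuron $j$ to neuron $i$ whose weight product is negative. Then $T_k$ is the off-diagonal block of $A^k$, where $A=\left[\begin{smallmatrix}W^+&W^-\\W^-&W^+\end{smallmatrix}\right]$. Note that $\rho(A)=\rho(|W|)<1$.

Let $\xi=(p,q)\ge0$ be an eigenvector of $\widetilde W$ with eigenvalue $\lambda=\rho(\widetilde W)>1$. Since $\widetilde W\xi=A\xi+A(q,0)$, we have $\xi=\sum_{k\ge1}\lambda^{-k}A^k(q,0)$. Hence $q\ne0$ and

$$\textstyle\sum_{k\ge1}T_kq\ge\lambda q.\tag{3.7}$$

Normalize $\|q\|_\infty=1$. Choose $\eta>0$ and $\lambda'$ with $1<\lambda'<(1-3\eta)\lambda$. Then choose $L$ so large that $\zeta=\sum_{k>L}\||W|^k\|_\infty$ satisfies

$$(1-3\eta)(\lambda q_i-\zeta)-\lambda'\zeta\ge\lambda'q_i\quad\text{whenever }q_i>0.\tag{3.8}$$

**The layer.** Free groups are residually finite. So there is a finite group $G$ with elements $\pi_{ij}$ whose positive words of length at most $L$, including the empty word, are all distinct. For $\pi\in G$, let neuron $(i,\pi)$ read from $(j,\pi\pi_{ij})$ with weight $W_{ij}$. In this lift, distinct walks of length at most $L$ that end at the same neuron start at different neurons.

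From now on $W$ denotes the lift, and each copy of neuron $i$ inherits $q_i$. Give each neuron its own input $x_i$, add one shared input $y$, and let $X$ be the unit cube. Set

$$c_i=\eta x_i+y,\qquad v=c-Wc.$$

The true equilibrium is $z=a=c\ge0$. The box $B=\prod_i[0,1+\eta]$ solves (1.2), because $\sigma_B=\sigma$.

**Small errors grow.** Let $B_\tau=\prod_i[-\tau q_i,1]$. We claim that for some $\tau_0>0$,

$$\mathcal R(B_\tau)\supseteq B_{\lambda'\tau}\qquad\text{for all }0<\tau\le\tau_0.\tag{3.9}$$

Only the lower endpoints with $q_i>0$ need proof. Fix such an $i$. Take $y=x_i=0$ and $x_j=1$ for $j\ne i$. For $j\neq i$, put $g_j=(1-3\eta)\tau q_j$ if a negative walk of length at most $L$ leads from $j$ to $i$, and $g_j=0$ otherwise. By Fact 2.1, we can solve $z_j=a_j+g_j$ for $j\ne i$ together with $z_i=\sigma(a_i)$. The solution has $a=c+O(\tau)$.

For small $\tau$ and $j\ne i$, we therefore have $0\le a_j\le2\eta$ and

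$$\sigma_{[-\tau q_j,1]}(a_j)-a_j=\frac{\tau q_j(1-a_j)}{1+\tau q_j}\ge g_j.$$

So this point lies in $\mathcal P(B_\tau)$. With $g_i=\sigma(-a_i)$, it satisfies $a-c=\sum_{k\ge1}W^kg$.

Suppose that $a_i>-\lambda'\tau q_i$. Then $\|g\|_\infty\le\lambda'\tau$, so walks longer than $L$ contribute at most $\lambda'\tau\zeta$ to $a_i$. By (3.7) and the choice of lift, the remaining walks contribute at most $-(1-3\eta)\tau(\lambda q_i-\zeta)$. Since $c_i=0$, (3.8) gives $a_i\le-\lambda'\tau q_i$, a contradiction. This proves (3.9).

**Two solutions and a jump.** By (3.9) and Proposition 3.1(a), $B_{\max}\supseteq B_{\tau_0}$. This is a second solution.

Now enlarge the radius of $X$ by any positive amount. Take $x_i$ slightly negative, $y=0$, and $x_j=1$ for $j\neq i$. By continuity, the true equilibrium has $a_j>0$ for $j\ne i$. It must have $a_i<0$, since otherwise all neurons would be linear and $a_i=c_i<0$. Hence every valid box contains $B_\tau$ for some $\tau>0$. Inclusion (3.9) still holds for the larger $X$, and repeated use of it shows that every valid box contains $B_{\tau_0}$. So $B_{\min}$ jumps. $\square$

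## 4 COMPLEXITY OF THE LP EQUILIBRIUM

Call an instance *$r$-normalized* if its weights are rational, $X=[0,1]^d$, $\|W\|_\infty\le r$, and $\|v(x)\|_\infty\le1$ on $X$. Multiplying neurons by positive constants commutes with the ReLU, the LP and CROWN, so any rational layer with $\rho(|W|)<r$ can be put in this form. For an objective with $\|c\|_1\le1$, write $\operatorname{val}(B)=\max_{\mathcal P(B)}c^\top z$.

**Theorem 4.1.** *Fix $r<1/\varphi$. On $r$-normalized instances, the value of the unique solution of (1.2) can be approximated from above within $\delta$ by solving $O(h\log(1/\delta))$ LPs of polynomial size.*

*Proof.* Start from the box $[-K,K]^h$ with $K=\lceil1/(1-r)\rceil$. It is valid, because its relaxed equilibria satisfy $\|a\|_\infty\le r\max\{\|a\|_\infty,K\}+1$. Repeatedly apply $\mathcal R$ and round outward to a fixed dyadic grid of mesh $\delta'$. Each new box lies between $\mathcal R(B)$ and $B$, so it is again valid.

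Take $\kappa=(1+\varphi r)/2$ in Section 3.2. By (3.3), $\|\omega\|_\infty$ is bounded in terms of $r$ alone. After $k$ rounds, the distance to the solution is $O(\kappa^k+\delta')$. By (3.4) and (3.6), so is the error in the value. $\square$

**Theorem 4.2.** *For every $r\in(1/\varphi,1)$ there is a constant $\gamma>0$ such that the following hold on $r$-normalized instances.*

*(a) It is NP-hard to distinguish these two cases:*

- *$\operatorname{val}(B_{\min})=0$, and CROWN certifies $c^\top z^{(k)}\le0$ at every sufficiently large depth $k$;*
- *$\operatorname{val}(B_{\min})\ge\gamma$, and the bounds of every linear relaxation have limit inferior at least $\gamma$.*

*(b) It is NP-hard to distinguish $\operatorname{val}(B_{\max})\ge\gamma$ from $\operatorname{val}(B_{\max})=0$.*

The proof is in Section B and has three steps. First, we build a feedback loop that updates one upper bound by $s\mapsto s+\theta\psi(s)$. The drift $\psi$ reads the digits of $s$ as a truth assignment, and it is positive unless that assignment satisfies a given formula. The bound thus sweeps through the assignments and stops early only if one is satisfying.

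Second, we close the loop with a long chain of inhibitory neurons. The chain returns the bound almost unchanged, although the product of its weights is only about $\varphi^{-L}$ at length $L$. This brings $\rho(|W|)$ arbitrarily close to $1/\varphi$. Third, short chains of the same kind amplify the final gap to a constant.

**Explicit networks.** The golden ratio also appears at finite depth. Consider $L$ explicit layers whose weight matrices have $\infty$-norm at most 1, with the input available to each layer. Changing the biases by $\nu$ moves the network and its IBP bounds by at most $L\nu$. By (3.3) and (3.5), it moves the LP bounds by $O(\varphi^L\nu)$. Lemma B.2, applied with a constant $e$, shows that this order is attained.

## 5 ADDITIONAL RELATED WORKS

**Certifying implicit layers.** The closest work is that of Wei & Kolter (2022). The condition $\rho(|W|)<1$ goes back to El Ghaoui et al. (2021). Other interval certificates for implicit or recurrent models are given by Jafarpour et al. (2022), Li et al. (2022) and Xie & Alanwar (2026), and semidefinite ones by Chen et al. (2021). Müller et al. (2023) propagate zonotopes through the equilibrium solver and stop when a containment test succeeds. To our knowledge, the uniqueness and complexity of the optimal linear relaxation of a DEQ had not been determined. For explicit networks, Jovanović et al. (2022) identify discontinuity and sensitivity as obstacles to training with tight relaxations. Theorem 3.2 shows that at infinite depth even the LP can be discontinuous, and gives a parameterization that prevents this.

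**Complexity of bound tightening.** Exact verification is NP-hard (Katz et al., 2017). Theorem 4.2 instead concerns the relaxations introduced to avoid that hardness. Limits of iterated tightening are studied in global optimization (Caprara & Locatelli, 2010). For propagation through linear constraints, the limit is computable by an LP over the reals (Belotti et al., 2010) and NP-hard over the integers (Bordeaux et al., 2011). Chatterjee et al. (2025) classify linear equations with min and max. Uniqueness and tractability also share a threshold in the hard-core model (Weitz, 2006; Sly, 2010).

**Borrowed techniques.** Hiding a witness in the sweep of a monotone map follows Etessami et al. (2020). Our removal of negative coefficients adapts ideas of Berkowitz (1982) and Hrubeš (2020). The iterated tent map is used as in Telgarsky (2016).

## 6 CONCLUSION

The optimal linear relaxation extends to DEQs with the same guarantees as IBP when $\rho(|W|)<1/\varphi$. Above this threshold, uniqueness, continuity and, unless P = NP, polynomial-time computability all fail in the worst case. We have not settled the boundary case $\rho(\widetilde W)=1$. Our hardness result concerns the value of the relaxation, so it does not exclude an efficient verifier of another kind that is always at least as tight as $B_{\min}$. Whether such a verifier exists, and whether trained layers show the instability found here, are natural next questions.

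## A MISSING PROOFS IN SECTION 3

*Proof of Proposition 3.1.* (a) Take a point of $\mathcal P(B_{\rm IBP})$, and let $d_i$ be the distance from $a_i$ to $[l_i,u_i]$. Then $z_i$ is within $d_i$ of $[\sigma(l_i),\sigma(u_i)]$. By (2.1), $d\le|W|d$, so $d=0$ and $B_{\rm IBP}$ is valid. This argument applies to any bounds $\underline v,\overline v$. Loosening them makes the IBP box arbitrarily large, so every box lies in a valid one.

If $B$ solves (1.2), then $\sigma(l)\le z\le\sigma(u)$ on $\mathcal P(B)$. So $B$ is contained in its image under (2.1), and iterating gives $B\subseteq B_{\rm IBP}$. Also, every $\mathcal R(B)$ contains the bounding box $B_{\rm true}$ of the true pre-activations.

Thus $\mathcal R$ is a monotone self-map of the complete lattice of boxes between $B_{\rm true}$ and any large valid box, and this lattice contains all solutions. The Knaster–Tarski theorem gives a least fixed point, contained in every box of the lattice that $\mathcal R$ shrinks. It also gives a greatest fixed point, containing every box of the lattice that $\mathcal R$ enlarges. For an arbitrary $B\subseteq\mathcal R(B)$, apply the latter statement to $\mathcal R(B)$.

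(b) The iterates $B_k$ decrease to a box $B\supseteq B_{\max}$. By Lemma 3.4, $\sigma_{B_k}$ decreases to $\sigma_B$, so the compact sets $\mathcal P(B_k)$ decrease to $\mathcal P(B)$. Hence $\mathcal R(B)=\bigcap_k\mathcal R(B_k)=B$, and $B=B_{\max}$.

(c) Let $B_k=[l^{(k)},u^{(k)}]$ be the boxes of the relaxation, and put

$$B=B_{\rm IBP}\cap[\limsup l^{(k)},\ \liminf u^{(k)}].$$

This box is nonempty because the true iterates converge. By Lemma 3.4, $\sigma_{B_k}\ge\sigma_B-o(1)$ uniformly.

Given $(x,z)\in\mathcal P(B)$, choose each $z^{(k)}$ coordinatewise as near to $z$ as (2.2) allows. Then $|z^{(k)}-z|\le|W|\,|z^{(k-1)}-z|+o(1)$, so $z^{(k)}\to z$. Since $a^{(k)}\in B_k$ and $B_{\rm IBP}$ is valid, we get $a\in B$. Therefore $B$ is valid and contains $B_{\min}$. Every point of $\mathcal P(B_{\min})$ is thus a limit of a sequence satisfying (2.2), which proves (c). $\square$

## B PROOF OF THEOREM 4.2

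### B.1 RUNS AND REGISTERS

We treat two settings together. In the *LP setting*, $B$ solves (1.2) and a *run* is a point of $\mathcal P(B)$. In the *CROWN setting*, a run is an input together with a sequence $z^{(k)}$ lying between CROWN's boundaries. There, "neuron" means a neuron at a given depth. Both settings have two properties:

1. The bounds $[l,u]$ of a neuron are the exact range of its pre-activation over all runs.
2. For every input, and every choice of the upper or lower boundary at each neuron, some run follows those choices.

In the LP setting, these follow from (1.2) and Fact 2.1. For CROWN, they follow by induction on depth. Back-substitution selects one boundary per earlier neuron and a maximizing input, and the corresponding run attains the bound.

Fix $R>0$ and $0<\eta\le1/4$, and let $N=R+2R/\eta$. A *register* is a neuron with pre-activation $a=e-Ny$, where $y$ is an input coordinate or one minus an input coordinate, and $|e|\le R$ on all runs. Its *level* is $\beta=\sigma(u)$. The level is at most $\sigma(\max e)$, and at least the value of $e$ on any run with $y=0$.

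**Lemma B.1.** *A register takes values in $[0,\beta]$. On every run, its upper boundary is within $\eta\beta$ of $(1-y)\beta$. Under CROWN, its lower boundary is 0.*

*Proof.* We have $u\le R$ and $|l+N|\le R$, so $u<-l$. This gives the first and last claims. If $u\le0$, the register is identically 0. Otherwise its upper boundary is $u(a-l)/(u-l)$, and

$$|(a-l)-(1-y)(u-l)|=|e-y(N+l)-(1-y)u|\le2R\le\eta(u-l).\qquad\square$$

So when $y=0$, a register can nearly reach its level whatever its predecessors do. Since $\sigma(a)-a=\sigma(-a)$, the lemma also applies to the quantity $z-a$ for a neuron with $-a=e-Ny$. Unless stated otherwise, all registers share one input $y$.

### B.2 THE AMPLIFIER

Let $f_0=1$ and $f_{j+1}=f_j+f_{j-2}+f_{j-4}+\cdots$. Then $f_1,f_2,\ldots$ are the Fibonacci numbers $1,1,2,3,5,\ldots$, and $f_0+\dots+f_j=f_{j+2}$.

An *amplifier* of length $L$ with argument $e$ uses new inputs $x_0,\dots,x_L$ and the neurons

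$$z_0=\sigma(e-Mx_0-Ny),\qquad z_j=\sigma(Mx_j+Ny-e_{j-1})\quad(1\le j\le L).$$

Here $e_0=z_0$ and $e_j=z_j-Mx_j-Ny$. The only neuron that $z_j$ reads is $z_{j-1}$, with weight $-1$.

**Lemma B.2.** *Suppose $R\ge2M$ and $-M\le e\le M/f_{L+2}$ on all runs. Let $\beta$ be the level of $z_0$. Then all runs satisfy $e_L\le f_{L+1}\beta$ and $|e_L|\le f_{L+2}\beta\le M$. In the LP setting, some run with $y=0$ has*

$$e_L\ge(1-\eta)^{L+1}f_{L+1}\beta,$$

*and the other inputs and boundary choices outside the amplifier may be prescribed arbitrarily.*

*Proof.* Put $g_0=z_0$ and $g_j=z_j-a_j=e_j+e_{j-1}$, so that

$$e_j=g_j-g_{j-1}+g_{j-2}-\cdots\pm g_0.$$

We show by induction that $g_j$ obeys Lemma B.1 with a level $\beta_j\le f_j\beta$. If this holds up to $j$, then $|e_j|\le f_{j+2}\beta\le M$ and $e_j\le\beta_j+\beta_{j-2}+\cdots\le f_{j+1}\beta$. Since $-a_{j+1}=(e_j-Mx_{j+1})-Ny$, it holds for $j+1$.

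For the lower bound, set $y=0$ and $x_0=\dots=x_j=1$. The lower boundaries of $g_0,\dots,g_j$ are then 0. Choose the upper boundary for $g_j,g_{j-2},\ldots$ and the lower boundary for $g_{j-1},g_{j-3},\ldots$. This gives $e_j\ge(1-\eta)(\beta_j+\beta_{j-2}+\cdots)$. For $j<L$, setting $x_{j+1}=0$ shows that $\beta_{j+1}$ is at least this quantity. By induction, $\beta_j\ge(1-\eta)^jf_j\beta$. The case $j=L$ gives the required run. $\square$

### B.3 SIMULATING A SEARCH

A *positive circuit* is a layered circuit with one input $s\ge0$. Its gates are the maximum or minimum of two distinct gates, or $\sigma(c_0+\sum_ic_ie_i)$ with $c_i\ge0$ for $i\ge1$. It computes a nondecreasing function.

**Lemma B.3.** *From a 3-CNF formula one can construct, in polynomial time, a number $\theta\in(0,1]$ and positive circuits for*

$$F_\pm(s)=\min\{\sigma(s\pm\theta\psi(s)),\ 4\},$$

*where $\psi$ has the following properties. If the formula is unsatisfiable, then $\psi\ge1$ everywhere. If it is satisfiable, then $\psi\le-1$ at some $s_{\rm lo}\in[\theta,1]$ and at some $s_{\rm hi}\in[2,3]$.*

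*Proof.* Let the formula have $n$ variables. Put $\xi_1=|2s-3|-2$ and $\xi_{i+1}=1-2|\xi_i|$. Give the $i$-th variable the value $\xi_i$ and its negation the value $-\xi_i$. Let $Q(s)$ be the minimum over clauses of the largest value of a literal, and set $\psi=1-2^{n+1}Q$. If $Q(s)>0$, the signs of the $\xi_i$ give a satisfying assignment.

Conversely, given a satisfying assignment, start from $\xi_{n+1}=0$ and set $\xi_i=\pm(1-\xi_{i+1})/2$ with the assigned signs. By downward induction, $2^{i-n-1}\le|\xi_i|\le1-2^{i-n-1}$. Hence $Q\ge2^{-n}$ at $s_{\rm lo}=(1-\xi_1)/2\ge2^{-n-1}$ and at $s_{\rm hi}=3-s_{\rm lo}$.

It remains to remove negative coefficients. Write $\psi$ as a layered circuit of max, min and affine gates. Choose $K\ge2^{n+1}$ that bounds $|c_0|+\sum_i|c_i|$ at every affine gate, and put $t=1+s$. A gate $e$ in layer $j$ satisfies $|e|\le K^jt$. We compute both nonnegative quantities $t\pm K^{-j}e$ by positive gates.

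For the input, these are $1+2s$ and $1$. For an affine gate $e=c_0+\sum_ic_ie_i$, use

$$t\pm\frac{e}{K^{j+1}}=\sum_i\frac{|c_i|}K\Big(t\pm\operatorname{sgn}(c_i)\frac{e_i}{K^j}\Big)+\Big(1-\sum_i\frac{|c_i|}K\Big)t\pm\frac{c_0}{K^{j+1}}.$$

For $e=\max\{e_1,e_2\}$, use $t+K^{-j}e=\max_i(t+K^{-j}e_i)$ and $t-K^{-j}e=\min_i(t-K^{-j}e_i)$, followed by the affine rule for the identity. Minimum gates are symmetric. This yields $t\pm\theta\psi$ with $\theta=K^{-\text{depth}}\le2^{-n-1}$. Finally, subtract 1, apply $\sigma$, and take the minimum with a constant gate equal to 4. $\square$

We implement each layer of a positive circuit by two layers of neurons. A gate whose arguments are held in registers $z_1,z_2,\ldots$ becomes a register $\sigma(e-Ny)$, with

$$e=\begin{cases}c_0+\sum_ic_i\,\sigma(z_i)&\text{for an affine gate},\\\sigma(z_1)-\sigma(z_1-z_2)&\text{for a minimum},\\\sigma(z_1-Nx')+\sigma(z_2-N(1-x'))&\text{for a maximum}.\end{cases}$$

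Each $\sigma$ on the right is a neuron, and each maximum gate has a new input $x'$. The neurons $\sigma(z_i)$ copy $z_i$ exactly, since $z_i\ge0$ on all runs.

**Lemma B.4.** *Let $F$ be $F_+$ or $F_-$, and let its input be a register of level $\beta\le4$. Suppose $R$ and $1/\eta$ exceed a suitable bound, exponential in a polynomial of the formula size. Then the output register has level at most $F(\beta)+\theta/4$. In the LP setting, its value is at least $F(\beta)-\theta/4$ on some run with $y=0$, and the inputs not used by the circuit may be prescribed arbitrarily.*

*Proof.* We show that the level of each gate is at most $1+2\eta$ times the gate applied to the levels $\beta_i$ of its arguments. This is immediate for affine gates. For a maximum, the two neurons in $e$ are registers of levels at most $\beta_1$ and $\beta_2$. Lemma B.1 gives

$$e\le(1-x'+\eta)\beta_1+(x'+\eta)\beta_2\le(1+2\eta)\max\{\beta_1,\beta_2\}.$$

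For a minimum, the LP gives $e\le\min\{z_1,z_2\}$ directly. Under CROWN, Lemma B.1 and property 2 show that the bounds on $z_1-z_2$ satisfy $(1-\eta)\beta_1\le u\le\beta_1$ and $(1-\eta)\beta_2\le-l\le\beta_2$. If $u\ge-l$, then $e\le z_2\le\beta_2$ and $(1-\eta)\beta_2\le\beta_1$. Otherwise, $e\le\beta_1$ and $(1-\eta)\beta_1\le\beta_2$. In both cases $e\le(1+2\eta)\min\{\beta_1,\beta_2\}$.

By induction over layers, all levels and all $|e|$ are at most $2^{\rm poly}$, independently of $R$ and $\eta$. So these neurons are indeed registers once $R$ is large enough. The circuit amplifies errors by at most $2^{\rm poly}$, so the total error is at most $2^{\rm poly}\eta\le\theta/4$.

For the lower bound, set $y=0$. Choose the upper boundary at the input register, so its value is at least $(1-\eta)\beta$. Choose the true ReLU at all other neurons of the circuit. Set each $x'\in\{0,1\}$ to pass the argument that is larger when the circuit's input is $(1-\eta)\beta$. With these choices, the output is a nondecreasing function of the input register, and it agrees with $F$ at $(1-\eta)\beta$. It is therefore at least $F((1-\eta)\beta)\ge F(\beta)-\theta/4$. $\square$

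### B.4 THE REDUCTION

We may assume that $r$ is rational. Use $F=F_+$ for part (a) and $F=F_-$ for part (b).

**The loop.** Feed a neuron $s$ into the circuit for $F$. Feed the circuit's output into an amplifier of length $L$ with $M=5f_{L+2}$. Close the loop by

$$s=\sigma\big(e_L/f_{L+1}-Ny-H(1-b_D)\big).$$

Here $D$ is the number of layers in the loop, and $b_1=\sigma(1)$, $b_{j+1}=\sigma(b_j)$ is a delay line. In the LP setting, $b_D\equiv1$. In the unrolled network, the term in $H$ is present only at the first $D$ depths.

We choose the parameters in the following order; all have polynomially many bits.

- Let $\Omega$ be the product of the $\infty$-norms of the circuit's weight blocks, each rounded up to a positive integer. Neither $\Omega$ nor $D-L$ depends on $L$ or $N$. Since $f_{L+1}\ge\varphi^{L-1}$ and $\varphi r>1$, some polynomially large $L$ satisfies
$$\Omega/f_{L+1}\le r^D/2.\tag{B.1}$$
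- Take $R\ge2M$ and $\eta$ as in Lemma B.4, with $4(L+1)\eta\le\theta/4$.
- Take $H$ large enough that $s\equiv0$ under CROWN at the first $D$ depths. A value $2^{\rm poly}$ suffices, since CROWN always has $|z|\le\max\{|l|,|u|\}$. At these depths, $s$ behaves as a register of level 0.

Let $\beta$ be the level of $s$. Let $\beta'$ be the positive part of the largest pre-activation of $s$ after one trip around the loop. If $\beta\le4$, Lemmas B.2 and B.4 give

$$\beta'\le F(\beta)+\theta/2\ \text{ in both settings},\qquad\beta'\ge F(\beta)-\theta/2\ \text{ in the LP setting}.\tag{B.2}$$

In the LP setting, the hypotheses of these lemmas can be checked without circularity. The last gate is a minimum with the constant 4, so the circuit's output lies in $[0,4]$ on all runs. Lemma B.2 then shows that $s$ is a register of level at most 4, and Lemma B.4 applies. Moreover, $\beta'=\beta$ at any solution of (1.2).

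**The level of $s$ in part (a).** Suppose the formula is satisfiable. Then $F_+(s_{\rm lo})\le s_{\rm lo}-\theta$. By (B.2), monotonicity of $F_+$ and induction on depth, CROWN keeps the level of $s$ at most $s_{\rm lo}\le1$ forever.

If the formula is unsatisfiable, every solution of (1.2) has $\beta\ge\min\{\beta+\theta,4\}-\theta/2$. This forces $\beta\ge2$.

**The level of $s$ in part (b).** If the formula is unsatisfiable, every solution has $\beta\le\sigma(\beta-\theta)+\theta/2$. This forces $\beta\le1$.

Suppose it is satisfiable. Modify $\mathcal R$ by raising the upper bound of $s$ to $s_{\rm hi}$ whenever it is smaller. The modified map is monotone and maps a large valid box into itself, so it has a fixed point $B$. This box is valid. Property 1 holds for it, except possibly at the upper bound of $s$, which is still at most 4. The proof of Lemma B.1 uses only $u\le R$ about that bound, so (B.2) still applies. It gives

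$$\beta'\ge F_-(s_{\rm hi})-\theta/2>s_{\rm hi}.$$

The modification is therefore inactive, and $B$ solves (1.2). Hence $B_{\max}$ has $\beta\ge2$.

**Normalization.** Leave $s$ unscaled, and rescale the other layers of the loop in order so that each incoming block has norm at most $r$. This scales the last layer by $r^{D-1}/\Omega$. By (B.1), the edge that closes the loop then has weight at most $r/2$.

Scale $b_j$ by $2Hr^{j-D-1}$. The delay line then has weights $r$, and its edge into $s$ has weight $r/2$. Finally, scale all these neurons by a common factor $\mu=2^{-\rm poly}\le1$ so that $\|v\|_\infty\le1$. We continue to write $s$ for the unscaled value.

**Amplifying the gap.** Choose a constant $L_0$ with $4/f_{L_0+1}\le r^{L_0+2}$. A *stage* consists of an amplifier of length $L_0$ followed by the neuron

$$w=\sigma(1-4e_{L_0}/f_{L_0+1}).$$

Its parameters are the constants $M_0=f_{L_0+2}$, $R_0=2M_0$, $\eta_0=1/(4L_0+4)$ and $N_0=R_0+2R_0/\eta_0$. The first stage has argument $e=r\mu(s-1)/4$. Each later stage has argument $e=1-w$, taken from the stage before.

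If $s$ has level at most 1, the first argument lies in $[-1,0]$. By Lemma B.2, every stage then has level 0, $e_{L_0}\equiv0$ and $w\equiv1$. This holds in the LP setting, and under CROWN at all sufficiently large depths.

Suppose instead that $s$ has level at least 2 in the LP setting. All arguments lie in $[-M_0,1]$, so Lemma B.2 applies to each stage. By Lemma B.1, the first stage has level at least $r\mu/8$. If a stage has level $\beta$, then Lemma B.2, with the lower boundary chosen at $w$, shows that the next has level at least $\min\{1,2\beta\}$. After $\lceil\log_2(8/(r\mu))\rceil$ stages, the next register has level 1. Take this register as the output, so that $c$ is a coordinate vector. Its largest value over runs is 1 in this case and 0 in the previous one.

Within each stage, scale $z_j$ by $r^j$ and $w$ by $1/r$. By the choice of $L_0$, every neuron in the stages now reads one neuron, with weight of magnitude at most $r$. Their input terms are bounded by a constant $C\ge1$ depending only on $r$. Dividing all neurons by $C$ gives an $r$-normalized instance with gap $\gamma=1/C$.

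This proves (b). In (a), a satisfiable formula makes CROWN certify the bound 0, so $\operatorname{val}(B_{\min})=0$ by Proposition 3.1(c). An unsatisfiable formula gives $\operatorname{val}(B_{\min})\ge\gamma$, and Proposition 3.1(c) extends this lower bound to every linear relaxation. $\square$
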